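# A Metric-Independent Filter for Small Vector Sets with the Space–Time Exponents of Single-Vector Search

Claude

*Autonomous unpublished manuscript*

**Abstract.** Vector sets can be compared by the Hausdorff, MeanMin (Chamfer), earth mover's or discrete Fréchet distance, among others. We show that for small sets a single index serves all of these distances, in any dimension. Given a query, it returns a list in which *every* database set has a representative: a set whose vector-to-vector distances to the query agree with its own, entry by entry, up to a fixed factor $c>1$. The list therefore contains a $c$-approximate nearest neighbor for every monotone, homogeneous function of these distances.

Suppose that the $n$ database sets and the query have $o(\log n/\log\log n)$ vectors each, and that the logarithm of the spread of the data is polylogarithmic in $n$. Then, for every fixed $\varepsilon>0$, we obtain expected query time $O(dn^{\rho+\varepsilon})$ and space $O(dn^{1+\rho+\varepsilon})$ with $\rho=1/(2c^2-1)$. More generally, we attain the whole optimal hashing trade-off for a single Euclidean vector. Under the randomized Strong Exponential Time Hypothesis (SETH), the bound on the set size is sharp for this class of distances, for every constant $c$.

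## 1. Introduction

In vector set search, each of $n$ database objects is a set of at most $m$ vectors in $\mathbb R^d$, and a query is a set of at most $m_q$ vectors. A set distance aggregates the distances between the vectors of two sets, and the task is to find the $k$ database sets closest to the query. Li, Wang, Chen, Chen and Peng [1] study this task for the Hausdorff distance in high dimension. Their system selects candidates with a filter built from sparse, fly-inspired codes and then ranks the candidates exactly. They note that the filter is built without reference to the set distance, and they name the extension to other distances as future work. We determine how far a metric-independent filter can go in the worst case.

**Applications.** Such a filter is useful in several settings.

- *Multi-vector retrieval.* Different users may rank the same objects by the worst match, the average match or an optimal matching.
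- *Multi-modal queries.* The weight and the tolerance of each modality may be known only at query time.
- *Search with exclusions.* A query may ask for objects that are near some vectors and far from others.

*Example 1: A scholar is represented by the embeddings of a few publications. One user wants a scholar whose interests agree with a given scholar's in both directions. A second wants a reviewer who covers a manuscript's topics on average. A third wants a collaborator who is close to two topics and far from another. Our index serves all three without being told which question is being asked.*

**Motivation.** The guarantee in [1] concerns a linear scan of the codes. It assumes that every vector of a top-$k$ set is more similar to every query vector than any vector of another set is to any query vector. For single vectors, worst-case guarantees with sublinear query time are known, and the optimal hashing exponents have been identified [3, 4]. We ask whether these exponents survive the passage to sets, and whether one filter can attain them for all set distances together.

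**Challenges.** The first difficulty is *conjunction*. Half of the database may match one query vector and the other half a second, while only one set matches both. Searching separately for each query vector then saves nothing. The second is *aggregation*. Two errors of size $1$ are better than errors of sizes $0$ and $1.2$ under the maximum, and worse under the sum. A hash function tuned to one way of combining errors therefore misranks sets under another.

**Contributions.** We let the query decide, at each step, which vector of the database sets is hashed next. A clustering step ensures that either some choice makes progress at the single-vector rate, or a random remaining set is already a good representative. Let $2^\Lambda$ bound the spread of the database vectors.

- We introduce *profile covers*, a guarantee on a candidate list that implies approximate top-$k$ search under every monotone, homogeneous set distance (Section 3).
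- Fix $c>1$, $\varepsilon\in(0,1]$ and $\rho_q,\rho_u\ge0$ with
$$c^2\sqrt{\rho_q}+(c^2-1)\sqrt{\rho_u}=\sqrt{2c^2-1}.\tag{1}$$
We give an index of expected size $O(mdn^{1+\rho_u+\varepsilon})$ that returns a profile cover in expected time
$$O\!\left(kd\left(n^{\rho_q+\varepsilon}+(2mm_q\Lambda)^{Cm}\right)\right),$$
where $C$ depends only on the fixed parameters (Theorem 9). The first term is the cost of searching for a single vector. The second is $n^{o(1)}$ when $m\log(2mm_q\Lambda)=o(\log n)$.
- We show that the second term is necessary up to the value of $C$ when $m_q=m\le\Lambda$. Under randomized SETH, we also rule out polynomial preprocessing with strongly sublinear queries for an explicit monotone distance once $m=\omega(\log n/\log\log n)$ (Theorem 11).

## 2. Related Work

**Single-Vector Search.** Locality-sensitive hashing was introduced by Indyk and Motwani [2]. Andoni and Razenshteyn [3] obtained the exponent $1/(2c^2-1)$ by data-dependent hashing. Andoni, Laarhoven, Razenshteyn and Waingarten [4] obtained the trade-off (1) and proved it optimal in their list-of-points model, which is the sense in which we call it optimal.

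The works [3, 4] are technically closest to ours. From them we take the idea of enclosing dense spherical caps in smaller balls, and the fact that such caps can be centered at data points. Gaussian threshold filters appear in [4, 5, 6]. Negating the query in order to find distant points is used in distance-sensitive hashing [7], and random Fourier features are due to Rahimi and Recht [8]. What we add is a way of running these steps on $m$ vectors at once, so that the clustering costs only a factor depending on $m$ while all vectors share one budget of hashing steps. We also add a stopping rule that controls every distance from both sides.

**Vector Set Search.** Farach-Colton and Indyk [9] treat Hausdorff metrics through embeddings into $\ell_\infty$. Indyk's reduction for maximum products of metrics [10] loses a factor $O(\log\log n)$ in the approximation. For curves, Filtser, Filtser and Katz [11] obtain a $(1+\varepsilon)$-approximation in space exponential in $md$.

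Emiris and Psarros [12] reduce $\ell_p$-products of Euclidean spaces, for $1\le p\le2$, to single-vector search in $\ell_p$. Together with an enumeration of matchings, this handles distances that are sums, with the $\ell_1$ exponent $1/(2c-1)$. For the earth mover's distance, Jayaram, Waingarten and Zhang [13] obtain approximation $\tilde O(\log m)$ with polynomial dependence on $m$, which is incomparable to our result.

Kaplan and Tenenbaum [14] hash set-valued queries against single data vectors, and Chubet et al. [15] study range search with one radius per metric. DESSERT [16] and MUVERA [17] address similarities of the Chamfer type. We know of no published high-dimensional index for the Hausdorff or Fréchet distance that has approximation close to $1$, sublinear query time and a space exponent independent of $m$.

**Bio-Inspired Hashing.** FlyHash [18] and BioHash [19] expand a vector into many neurons and keep the most active ones. Our filters are an idealized form of this code, with Gaussian weights and a threshold in place of winner-take-all. We make no claim about learned weights.

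## 3. Definitions & Preliminaries

### 3.1 Problem Definition

We write $|\cdot|$ for the Euclidean norm and for cardinality. We work on a real RAM with elementary functions and Gaussian sampling.

**Definition 1 (Vector Set Database).** A database $\mathbf D$ consists of $n$ nonempty sets of at most $m$ vectors in $\mathbb R^d$. Each set is stored as a tuple $V=(v_1,v_2,\dots)$, with repetitions allowed, and position $j$ is called *slot* $j$. We scale the data so that any two distinct database vectors are at distance between $1$ and $2^\Lambda$, where $\Lambda\ge1$ is a known integer. A query $Q=(q_1,q_2,\dots)$ is an arbitrary nonempty tuple of at most $m_q$ vectors.

For integer coordinates of $b$ bits we have $\Lambda=O(b+\log d)$.

**Definition 2 (Distance Profile).** The *profile* of $V$ with respect to $Q$ is the matrix $\Delta(V)=(|q_i-v_j|)_{i,j}$. A set $V'$ *represents* $V$ if it has the same cardinality and, entrywise,
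$$c^{-1}\Delta(V)\le\Delta(V')\le c\,\Delta(V).$$

**Definition 3 (Profile Cover).** A list $\mathcal F\subseteq\mathbf D$ is a *$(c,k)$-profile cover* for $Q$ if every $V\in\mathbf D$ either belongs to $\mathcal F$ or has at least $k$ representatives in $\mathcal F$.

*Example 2: On the line, let $Q=(0,10)$, $V=(1,12)$ and $V'=(2,11)$. The two profiles are $\left(\begin{smallmatrix}1&12\\9&2\end{smallmatrix}\right)$ and $\left(\begin{smallmatrix}2&11\\8&1\end{smallmatrix}\right)$. For $c=2$, each set represents the other.*

### 3.2 Suitability Analysis of Profile Covers

**Definition 4 (Monotone Set Distance).** A *monotone set distance* is a function $f\ge0$ of the profile that is nondecreasing in each entry and satisfies $f(t\Delta)=tf(\Delta)$ for $t>0$. We write $f(V)$ for $f(\Delta(V))$.

The class includes:

1. the Hausdorff distance, its directed version, and its variants with quantiles in place of maxima;
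2. the Min and MeanMin distances;
3. the earth mover's, $p$-Wasserstein and bottleneck distances between uniform distributions on the two sets;
4. the discrete Fréchet and dynamic time warping distances;
5. any of these with nonnegative weights on the query vectors.

**Proposition 1.** *Let $\mathcal F$ be a $(c,k)$-profile cover with $k\le n$, and let $f$ be a monotone set distance. Let $f_1\le f_2\le\cdots$ be the values of $f$ on $\mathbf D$. For each $l\le k$, the $l$-th smallest value of $f$ on $\mathcal F$ is at most $cf_l$. If $f_{k+1}>cf_k$, the best $k$ members of $\mathcal F$ are exactly the top-$k$ sets of $\mathbf D$.*

*Proof.* If the best $l$ sets of $\mathbf D$ all lie in $\mathcal F$, the first claim holds. Otherwise one of them, say $V$, has $k$ representatives $V'$ in $\mathcal F$. Each satisfies $f(V')\le f(c\Delta(V))\le cf_l$. The second claim is the case $l=k$. ∎

Since representation is two-sided, a cover also answers queries with exclusions. If some database set meets given upper and lower bounds on the entries of its profile, then some listed set meets all of these bounds up to a factor $c$.

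## 4. Proposed ProfileFilter

### 4.1 Overview of the Algorithm

We first fix the parameters. Put $\xi=\varepsilon/8$ and
$$\alpha_0=1-c^{-2},\qquad \beta=\alpha_0+\sqrt{\rho_u(1-\alpha_0^2)},\qquad \kappa(a)=\frac{1+\beta^2-2a\beta}{1-a^2}.$$
Equation (1) is equivalent to $\sqrt{\rho_q}+\alpha_0\sqrt{\rho_u}=\sqrt{1-\alpha_0^2}$. This gives $1-\alpha_0\beta=\sqrt{\rho_q(1-\alpha_0^2)}$, and hence
$$\kappa_0:=\kappa(\alpha_0)=1+\rho_u=\beta^2+\rho_q.\tag{2}$$
Choose $\gamma\in(0,1/4)$ so small that, with
$$\alpha=1-\frac1{c^2(1-\gamma)^3},$$
we have
$$\alpha>0,\qquad \kappa(\alpha)\le\kappa_0+\xi,\qquad \gamma(1+\beta^2)\le\xi,\qquad 1-4\gamma\ge 1/c.\tag{3}$$

Table 1 lists the remaining parameters. There $B_0\ge16$ is a sufficiently large constant. All constants depend only on $c,\varepsilon,\rho_q,\rho_u$.

**Table 1. Summary of major notation.**

| Notation | Value | Role |
|---|---|---|
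| $\theta$, $\lambda$ | $\gamma^2/4$, $\sqrt{1-\theta^2}$ | Shift and shrinkage of a ball |
| $B$ | $(B_0mm_q\ln n)^{1/\xi}$ | Size reduction per level |
| $H$ | $\lceil\log_Bn\rceil$ | Number of levels |
| $K$ | $\lceil12\gamma^{-2}B\ln n\rceil$ | Pivots per node |
| $T$ | $\lceil B^{\kappa_0+3\xi}\rceil$ | Neurons per slot and node |
| $\eta$ | $\sqrt{2\ln B}$ | Firing threshold |

#### 4.1.1 Filter Construction

Let $\Sigma=\{1,2,4,\dots,2^\Lambda\}$ be the set of scales. Choose constants $b>0$ and $A\ge1$ with $e^{-b^2/2}=(1+\alpha)/2$ and $e^{-b^2A^2/2}\le\gamma/2$. Draw $J=O(\log n)$ standard Gaussian vectors $h_1,\dots,h_J\in\mathbb R^d$. For $\sigma\in\Sigma$ define the unit vector
$$\phi_\sigma(v)=J^{-1/2}\Big(\cos\tfrac{b\langle h_l,v\rangle}{\sigma},\ \sin\tfrac{b\langle h_l,v\rangle}{\sigma}\Big)_{l\le J}.$$

The index is a forest. There is one tree for each cardinality $m'\le m$ and each vector of scales $(\sigma_1,\dots,\sigma_{m'})\in\Sigma^{m'}$. Its root holds all database sets of cardinality $m'$. The scale $\sigma_j$ is a guess for the distance from slot $j$ to the nearest query vector.

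A node holds a family $P\subseteq\mathbf D$ and has a *level*. Each slot $j$ is in one of three states.

- It is *open* if no ball has been assigned to it.
- It is *active* if it has a ball $(o_j,R_j)$, given by center and radius, with $R_j>\gamma\sigma_j$.
- It is *frozen* if it has a ball with $R_j\le\gamma\sigma_j$.

A root has level $0$, and all of its slots are open. For a slot that is not frozen, define the *direction* of $V$ by
$$x_j(V)=\begin{cases}\phi_{\sigma_j}(v_j)&\text{if $j$ is open},\\ (v_j-o_j)/|v_j-o_j|&\text{if $j$ is active and $v_j\ne o_j$}.\end{cases}$$
Two sets $V,W$ are *$j$-adjacent* if $j$ is open and $|v_j-w_j|\le2A\sigma_j$, or if $j$ is active and $\langle x_j(V),x_j(W)\rangle\ge\gamma^2/2$.

**Algorithm 1. Build_Node$(P)$.**

1. If the level is $H$, store $P$ as a leaf and stop.
2. For each active slot $j$ in turn, assign all unassigned $V\in P$ with $|v_j-o_j|\le(1-\gamma)R_j$ to a *cluster child*. In this child, slot $j$ has the ball $(o_j,\lambda R_j)$. Let $P^\circ$ be the family of sets that remain unassigned.
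3. If $P^\circ\neq\emptyset$, draw $K$ independent uniform *pivots* from it. For each pivot $W$ and each unfrozen slot $j$ in turn, assign all unassigned sets that are $j$-adjacent to $W$ to a cluster child. In this child, slot $j$ has the ball
   - $(w_j,\,2A\sigma_j)$ if $j$ was open;
   - $(o_j+\theta R_jx_j(W),\,\lambda R_j)$ if $j$ was active.
4. The sets that are still unassigned form the *core* $Z$. Store a uniform sample of $\min\{|Z|,\,4k+\lceil32\ln n\rceil\}$ distinct members of $Z$.
5. If $|Z|\le4mm_q|P|/B$, create a *thin child* holding $Z$.
6. For each unfrozen slot $j$, draw $T$ standard Gaussian vectors $g$ of the same dimension as $x_j$. For each of them, create a *neuron child* holding $\{V\in Z:\langle g,x_j(V)\rangle\ge\eta\}$.
7. Build all nonempty children recursively, with fresh randomness.

Cluster children keep the level of their parent and change the ball of one slot. Thin and neuron children keep all slot states and raise the level by one. We call these two kinds *level children*.

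#### 4.1.2 Search Execution

At a node, the query associates unit vectors called *probes* with each unfrozen slot. The probes of an open slot $j$ are the vectors $\phi_{\sigma_j}(q_i)$. The probes of an active slot $j$ are the vectors $\pm(q_i-o_j)/|q_i-o_j|$, for all $i$ with $q_i\ne o_j$. There are at most $2mm_q$ probes in total.

**Algorithm 2. Search$(Q)$.** Visit every root. At each visited node, do the following.

1. At a leaf, add $P$ to the list $\mathcal F$ and stop.
2. Otherwise, add the stored sample to $\mathcal F$.
3. Visit all cluster children, and the thin child if there is one.
4. Visit the neuron child of $(j,g)$ if $\langle g,y\rangle\ge\beta\eta$ for some probe $y$ of slot $j$.

Neither algorithm refers to a set distance.

### 4.2 Theoretical Analysis of Algorithm Correctness

We first record two probabilistic estimates. We then show that clustering steps are few, and that a set which no hashing step can follow is represented by at least half of the core. Theorem 9 combines these facts with a bound on the cost.

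**Assumptions.** The query $Q$ is fixed independently of the randomness of the index. Until Theorem 9 we assume that $n$ is sufficiently large and that
$$\Phi:=((\Lambda+1)B)^m\le n.$$
In particular, $m\le\log_2n$ and $m_q,\Lambda,B\le n$.

#### 4.2.1 Bounds on Features and Firing Probabilities

Call the features *good* if, for every $\sigma\in\Sigma$, query vector $q$ and database vector $v$,
$$|q-v|\le\sigma\ \Rightarrow\ \langle\phi_\sigma(q),\phi_\sigma(v)\rangle\ge\alpha,\qquad |q-v|>A\sigma\ \Rightarrow\ \langle\phi_\sigma(q),\phi_\sigma(v)\rangle\le\gamma.$$

**Lemma 2.** *For a suitable $J=O(\log n)$, the features are good with probability at least $1-n^{-3-\rho_u}$.*

*Proof.* The inner product is the average of $J$ independent variables $\cos(b\langle h_l,q-v\rangle/\sigma)$. These lie in $[-1,1]$ and have mean $\exp(-b^2|q-v|^2/(2\sigma^2))$. By the choice of $b$ and $A$, it suffices that each average deviates from its mean by at most $\min\{1-\alpha,\gamma\}/2$. Apply Hoeffding's inequality and a union bound over the $O(n^4)$ triples $(\sigma,q,v)$. ∎

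**Lemma 3.** *Let $x,y$ be unit vectors and let $g$ be a standard Gaussian vector. Put $X=\langle g,x\rangle$ and $Y=\langle g,y\rangle$. Then:*

(a) $\Pr[X\ge\eta]\le B^{-1}$ *and* $\Pr[Y\ge\beta\eta]\le B^{-\beta^2}$.

(b) *If $\langle x,y\rangle\le\gamma$, then* $\Pr[X\ge\eta,\ Y\ge\beta\eta]\le B^{-1-\beta^2+\xi}$.

(c) *If $\langle x,y\rangle\ge\alpha$, then* $\Pr[X\ge\eta,\ Y\ge\beta\eta]\ge B^{-\kappa_0-2\xi}$.

*Proof.* Part (a) is the Gaussian tail bound.

For (b), the event implies $X+\beta Y\ge(1+\beta^2)\eta$. The variance of $X+\beta Y$ is at most $1+\beta^2+2\beta\gamma\le(1+\beta^2)(1+\gamma)$. The probability is therefore at most $B^{-(1+\beta^2)(1-\gamma)}$, and (3) applies.

For (c), Slepian's inequality shows that the probability is nondecreasing in $\langle x,y\rangle$, so we may assume $\langle x,y\rangle=\alpha$. On the square $[\eta,\eta+1]\times[\beta\eta,\beta\eta+1]$, the density of $(X,Y)$ is at least
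$$\exp\big(-\kappa(\alpha)\eta^2/2-O(\eta)\big)=B^{-\kappa(\alpha)}e^{-O(\sqrt{\ln B})}.$$
For large $B_0$, the claim follows from (3). ∎

#### 4.2.2 Bounds on Clusters and Cores

**Lemma 4.** *At every node, the ball of slot $j$, if there is one, contains $v_j$ for all $V\in P$. Every path from a root contains at most $M=M_0m$ cluster children, where $M_0$ is a constant.*

*Proof.* Containment is preserved in step 2 because $1-\gamma\le\lambda$. For an open slot in step 3, it is the definition of adjacency.

For an active slot in step 3, put $z=(v_j-o_j)/R_j$ and $w=x_j(W)$. Then $1/2<|z|\le1$, so $\langle z,w\rangle\ge|z|\gamma^2/2\ge\theta$. Hence
$$|z-\theta w|^2\le1-2\theta^2+\theta^2=\lambda^2.$$

The first ball of a slot has radius $2A\sigma_j$, and each later change multiplies the radius by $\lambda$. The slot is therefore frozen after at most $M_0=1+\lceil\ln(2A/\gamma)/\ln(1/\lambda)\rceil$ changes. ∎

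Level children do not reset the balls, so $M$ bounds the clustering steps over all levels together. We take $B_0\ge M_0+1$, which gives $M+1\le B^\xi$.

Call an internal node *regular* if, for every unfrozen slot $j$, each member of $Z$ is $j$-adjacent to fewer than $\gamma^2|P|/(2B)$ members of $P^\circ$, counting itself.

**Lemma 5.** *Conditioned on the features and on the construction of its ancestors, an internal node is regular with probability at least $1-n^{-4}$. If it is regular and the features are good, then every probe $y$ of every unfrozen slot $j$ satisfies*
$$\big|\{V\in Z:\langle y,x_j(V)\rangle>\gamma\}\big|\le|P|/B.$$

*Proof.* Suppose that $V\in P^\circ$ is $j$-adjacent to at least $\gamma^2|P|/(2B)$ members of $P^\circ$. It reaches the core only if none of them is a pivot. This has probability at most $\exp(-K\gamma^2/(2B))\le n^{-6}$. A union bound over $V$ and $j$ proves the first claim.

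For the second claim, let $S$ be the set in question, and assume that it is nonempty.

If $j$ is open, then $y=\phi_{\sigma_j}(q_i)$ for some $i$, and every $V\in S$ has $|q_i-v_j|\le A\sigma_j$. The members of $S$ are thus pairwise $j$-adjacent, and regularity gives the bound.

If $j$ is active, then
$$\sum_{V,W\in S}\langle x_j(V),x_j(W)\rangle=\Big|\sum_{V\in S}x_j(V)\Big|^2\ge\gamma^2|S|^2.$$
Some $V\in S$ therefore has $\sum_{W\in S}\langle x_j(V),x_j(W)\rangle\ge\gamma^2|S|$. Sets that are not adjacent to $V$ contribute at most $\gamma^2|S|/2$, and each adjacent set contributes at most $1$. So $V$ has at least $\gamma^2|S|/2$ adjacent sets, and regularity gives $|S|<|P|/B$. ∎

#### 4.2.3 Probabilistic Correctness of the Candidate List

**Lemma 6.** *Suppose that the features are good. Consider a regular node with $|Z|>4mm_q|P|/B$, and let $V^\star\in Z$. Assume that:*

(i) *each $\sigma_j$ is the least element of $\Sigma$ that is at least $r_j:=\min_i|q_i-v_j^\star|$, or equals $2^\Lambda$ if there is no such element;*

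(ii) *$\langle y,x_j(V^\star)\rangle<\alpha$ for every unfrozen slot $j$ and each of its probes $y$.*

*Then at least half of the members of $Z$ represent $V^\star$.*

*Proof.* **Open slots.** We show that there are none. Suppose that $j$ is open. If $r_j>\sigma_j$, then $\sigma_j=2^\Lambda$ and all sets are $j$-adjacent, so the core is empty. This contradicts $V^\star\in Z$. If $r_j\le\sigma_j$, the query vector nearest to $v_j^\star$ gives a probe that violates (ii).

**Frozen slots.** Let $j$ be frozen and let $V\in Z$. By Lemma 4, $|v_j-v_j^\star|\le2\gamma\sigma_j$. If $\sigma_j=1$, this is less than $1$, so $v_j=v_j^\star$. Otherwise $r_j>\sigma_j/2$, and for every $i$ we have
$$|v_j-v_j^\star|\le4\gamma|q_i-v_j^\star|.$$
By (3), $1-4\gamma\ge1/c$ and $1+4\gamma\le2-1/c\le c$. Thus column $j$ of the two profiles agrees up to a factor $c$.

**Active slots.** Call $V\in Z$ *typical* if $\langle y,x_j(V)\rangle\le\gamma$ for all active $j$ and all probes $y$ of $j$. By Lemma 5, at most $2mm_q|P|/B<|Z|/2$ members of $Z$ are not typical.

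Let $V$ be typical, let $j$ be active, and fix $i$. Put
$$u=\frac{q_i-o_j}{R_j},\qquad z=\frac{v_j-o_j}{R_j},\qquad z^\star=\frac{v^\star_j-o_j}{R_j}.$$
Probes occur with both signs. Hence $2|\langle u,z\rangle|\le2\gamma|u||z|\le\gamma(|u|^2+|z|^2)$, and by (ii) the same holds for $z^\star$ with $\alpha$ in place of $\gamma$. Both bounds are trivial if $u=0$. It follows that
$$\frac{|u-z|^2}{|u|^2+|z|^2}\in[1-\gamma,1+\gamma],\qquad \frac{|u-z^\star|^2}{|u|^2+|z^\star|^2}\in[1-\alpha,1+\alpha].$$
By step 2 of Algorithm 1, $|z|$ and $|z^\star|$ lie in $(1-\gamma,1]$. The two denominators therefore differ by a factor of at most $(1-\gamma)^{-2}$. We conclude that
$$\frac{|u-z|^2}{|u-z^\star|^2}\le\frac{1+\gamma}{(1-\alpha)(1-\gamma)^2}\le c^2,\qquad \frac{|u-z^\star|^2}{|u-z|^2}\le\frac{1+\alpha}{(1-\gamma)^3}\le c^2,$$
since $c^2=1/((1-\alpha)(1-\gamma)^3)$. Every typical set thus represents $V^\star$. ∎

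**Lemma 7.** *With probability at least $1-1/n$, Algorithm 2 returns a $(c,k)$-profile cover.*

*Proof.* Condition on good features and fix $V^\star\in\mathbf D$. Take the tree for its cardinality whose scales satisfy Lemma 6(i). We follow a path of visited nodes that contain $V^\star$, starting at the root. If the path reaches a leaf, then $V^\star\in\mathcal F$. At an internal node we use the first rule that applies.

1. If $V^\star$ lies in a cluster child or a thin child, move to that child. It is always visited.
2. If some probe $y$ of some slot $j$ has $\langle y,x_j(V^\star)\rangle\ge\alpha$, move to a visited neuron child of slot $j$ that contains $V^\star$. By Lemma 3(c), such a child exists except with probability at most $\exp(-TB^{-\kappa_0-2\xi})\le\exp(-B^\xi)\le n^{-4}$.
3. Otherwise, stop.

Suppose that the path stops by rule 3 at a regular node. Then $V^\star\in Z$, and Lemma 6 applies. Put $s=4k+\lceil32\ln n\rceil$. If $|Z|\le s$, the stored sample contains $V^\star$. Otherwise, by Hoeffding's inequality for sampling without replacement, it contains at least $s/4\ge k$ representatives, except with probability $e^{-s/8}\le n^{-4}$.

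The path has at most $H+M+1\le n$ nodes. At each of them, irregularity, a failure of rule 2 and a failure of the sample together have conditional probability at most $3n^{-4}$. A union bound over the path and over $V^\star$, together with Lemma 2, bounds the total failure probability by $3n^{-2}+n^{-3}\le1/n$. ∎

#### 4.2.4 Bounds on Space and Time

**Lemma 8.** *There is a constant $C_1\ge1$ such that the expected construction time and space are at most $\Phi^{C_1}dn^{1+\rho_u+5\xi}$, and the expected query time is at most $\Phi^{C_1}kdn^{\rho_q+6\xi}$.*

*Proof.* There are at most $m(\Lambda+1)^m\le\Phi$ trees, so it suffices to treat one. We use $16mm_q\le B^\xi$ and $n\le B^H\le nB$. The parameters $K,T,J,H,M$ are all $B^{O(1)}$.

Call $|P|$ the *size* of a node, and call the root and the level children *entry nodes*. The cluster children of a node are disjoint. By Lemma 4, the nodes reached from an entry node through cluster children alone, including the entry node, have total size at most $M+1\le B^\xi$ times its size.

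**Space and construction.** By Lemma 3(a) and (2), the level children of a node have expected total size at most
$$(mT/B+1)|P|\le B^{\rho_u+4\xi}|P|.$$
So the expected total size of the entry nodes grows by a factor of at most $B^{\rho_u+5\xi}$ per level. The expected total size of all nodes is therefore at most $B^{O(1)}n^{1+\rho_u+5\xi}$. A node costs $B^{O(1)}d|P|$ time and space. This proves the first bound, for every outcome of the features.

For the query time, condition first on good features.

**Visited nodes.** A node has at most $m(K+1)$ cluster children. By Lemma 3(a) and (2), the expected number of its visited level children is at most
$$2mm_qTB^{-\beta^2}+1\le\tfrac12B^{\rho_q+4\xi}.$$
Describe a path by the word that records which of its steps lead to cluster children and which lead to level children. The word has at most $M$ letters of the first kind and $H$ of the second, so there are at most $2^{M+H+1}$ words. The expected number of visited nodes is thus at most
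$$2^{M+H+1}\,(m(K+1))^M\big(\tfrac12B^{\rho_q+4\xi}\big)^H\le B^{O(m)}n^{\rho_q+4\xi}.$$
A visited internal node costs $B^{O(1)}kd$ time.

**Contents of visited leaves.** Fix a visited internal node and a probe $y$ of a slot $j$. By Lemma 5, the expected number of $V\in Z$ with $\langle y,x_j(V)\rangle>\gamma$ is at most $|P|/B+n^{-4}|P|\le2|P|/B$. The neurons are independent of the core. Apply Lemma 3(a) to these sets and Lemma 3(b) to the others. The neuron children triggered by $y$ then have expected total size at most
$$T\Big(\frac{2|P|}{B}B^{-\beta^2}+|P|B^{-1-\beta^2+\xi}\Big)\le6B^{\rho_q-1+4\xi}|P|.$$
Sum over the probes and add the thin child. The visited level children have expected total size at most
$$16mm_qB^{\rho_q-1+4\xi}|P|\le B^{\rho_q-1+5\xi}|P|.$$
So the expected total size of the visited entry nodes is multiplied by at most $B^{\rho_q-1+6\xi}$ per level. At level $H$ it is at most
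$$nB^{H(\rho_q-1+6\xi)}\le B^{H(\rho_q+6\xi)}\le(nB)^{\rho_q+6\xi}.$$

Finally, if the features are not good, the query takes at most $B^{O(1)}kd$ times the total size of all nodes. By Lemma 2 and the size bound above, this event contributes at most $B^{O(1)}kd$ to the expectation. ∎

We now drop the assumptions on $n$ and $\Phi$.

**Theorem 9.** *Fix $c>1$, $\varepsilon\in(0,1]$ and $\rho_q,\rho_u\ge0$ satisfying (1). There is a constant $C$ with the following property. Given $m_q$, $k$ and a database as in Definition 1, one can build an index in expected time and space*
$$O(mdn^{1+\rho_u+\varepsilon}).$$
*For each fixed query of at most $m_q$ vectors, the index returns a $(c,k)$-profile cover with probability at least $1-1/n$, in expected time*
$$O\!\left(kd\left(n^{\rho_q+\varepsilon}+(2mm_q\Lambda)^{Cm}\right)\right).$$
*The expected length of the list satisfies the same bound without the factor $d$.*

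*Proof.* For bounded $n$, return the whole database. So let $n$ be large.

If $\Phi^{C_1}\le n^{2\xi}$, the theorem follows from Lemmas 7 and 8, since $\varepsilon=8\xi$. The bound on the length follows from the counts of visited nodes and leaf contents in the proof of Lemma 8.

Suppose that $\Phi^{C_1}>n^{2\xi}$. We have $(\ln n)^m\le m^{2m}n^{o(1)}$. Indeed, either $\ln n\le m^2$, or $m<\sqrt{\ln n}$ and $(\ln n)^m=n^{o(1)}$. By the definition of $B$, there is thus a constant $C_2$ with
$$\Phi^{C_1}\le(2mm_q\Lambda)^{C_2m}n^{\xi}.$$
It follows that $n\le(2mm_q\Lambda)^{C_2m/\xi}$. Returning the whole database then meets the bounds with $C=C_2/\xi$. ∎

### 4.3 Performance Discussion

Taking $\rho_q=\rho_u$ in (1) gives the exponent $1/(2c^2-1)$. Taking $\rho_u=0$ gives almost linear space, with $\rho_q=(2c^2-1)/c^4<1$. For $c=2$ the balanced exponent is $1/7$, whereas the route through $\ell_1$ gives $1/3$ for distances that are sums.

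**Corollary 10.** *Fix parameters as in Theorem 9, and suppose that $\Lambda=\operatorname{polylog}n$ and $m,m_q=o(\log n/\log\log n)$. Then one index of expected size $O(dn^{1+\rho_u+\varepsilon})$ supports $c$-approximate top-$k$ search, in the sense of Proposition 1, under all monotone set distances. The distance may be chosen at query time. A query takes expected time $O(kdn^{\rho_q+\varepsilon})$, plus $O(kn^{\rho_q+\varepsilon})$ evaluations of the distance in expectation, and succeeds with probability at least $1-1/n$.*

*Proof.* Here $(2mm_q\Lambda)^{Cm}=n^{o(1)}$. Apply Theorem 9 with $\varepsilon/2$, and then Proposition 1. ∎

In this range of parameters, we recover the exact Hausdorff top-$k$ sets sought in [1] whenever the $(k+1)$-st distance exceeds $c$ times the $k$-th.

## 5. Limits of Metric Extensibility

We now show that the dependence on the set size is inherent. Both constructions use integer points on the line. Both use distances that depend only on the numbers $\delta_i(V)=\min_j|q_i-v_j|$, so the order in which a database set is stored plays no role.

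We use the following consequence of randomized SETH, due to Williams [20]. For every $\zeta>0$ there is a constant $C'$ such that no randomized $O(N^{2-\zeta})$-time algorithm decides whether two lists of $N$ vectors in $\{0,1\}^{C'\log N}$ contain an orthogonal pair, one vector from each list.

**Theorem 11.** *Fix $c>1$.*

(a) *For every even $m$ and every integer $h\ge m$, there are a query of $m$ vectors and a database of $h^{m/2}$ sets of $m$ vectors, with $d=1$ and $\Lambda=O(h)$, such that the following holds. A list that contains a $c$-approximate nearest neighbor for every weighted directed Hausdorff distance $\max_iw_i\delta_i$ must contain the whole database.*

(b) *Assume randomized SETH. For all $a\ge1$ and $\zeta\in(0,1)$, there are $m=m_q=O(\log n/\log\log n)$ and an explicit monotone set distance, computable in $\operatorname{polylog}n$ time, for which no index has preprocessing time $O(n^a)$ and answers $c$-approximate nearest neighbor queries in time $O(n^{1-\zeta})$. This holds with $d=1$ and $\Lambda=O(\log n)$.*

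*Proof.* Fix an integer $R>c$. Given $h$, put $L=10R^h$. We place the $i$-th vector of each set and of each query at $iL$ plus an *offset* in $[0,R^h]$. Then $\delta_i(V)=|q_i-v_i|$.

Encode a symbol $s\in\{1,\dots,h\}$ by the pair of offsets $(R^s,R^{h+1-s})$, and define
$$e_s(x,y)=\max\{x/R^s,\ y/R^{h+1-s}\}.$$
On the encoding of a symbol $s'$, this function has the value $R^{|s-s'|}$.

(a) Give the query zero offsets. For each word $s\in\{1,\dots,h\}^{m/2}$, let $V_s$ encode $s_l$ in slots $2l-1$ and $2l$. The function
$$f_s=\max_l e_{s_l}(\delta_{2l-1},\delta_{2l})$$
is a weighted directed Hausdorff distance. It equals $1$ on $V_s$ and is at least $R>c$ on every other set. So the list must contain $V_s$.

(b) Take an orthogonal vectors instance with lists of length $N$ and dimension $C'\log N$. As usual in reductions to data structures, split the first list into groups of $n=\lceil N^{1/(2a)}\rceil$ vectors. Split the coordinates into $g=O(\log n/\log\log n)$ blocks of $\lceil\log_2\log_2n\rceil$ bits, padding with zeros. View each block as a symbol from an alphabet of size $h=O(\log n)$.

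Let $m=4g$. A vector of the first list becomes a set that encodes its $l$-th block in slots $4l-3$ and $4l-2$. A vector of the second list becomes a query that encodes its $l$-th block in positions $4l-1$ and $4l$. All other offsets are zero. Define
$$f=\max_{l\le g}\ \min_{s\perp t}\ \max\big\{e_s(\delta_{4l-3},\delta_{4l-2}),\ e_t(\delta_{4l-1},\delta_{4l})\big\},$$
where the minimum ranges over pairs of orthogonal blocks. This is a monotone set distance. It equals $1$ if the two vectors are orthogonal, and it is at least $R>c$ otherwise.

Suppose that the index exists. Build $O(\log N)$ independent copies for each group, query them with every vector of the second list, and check the answers. This decides the instance with high probability in time
$$\tilde O\big((N/n)\,n^a+N\,(N/n)\,n^{1-\zeta}\big)=\tilde O\big(N^{3/2}+N^{2-\zeta/(2a)}\big).$$
The exponent is less than $2$ and independent of $C'$, which contradicts randomized SETH. ∎

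In part (a) we may take $\Lambda=\Theta(h)$, so that $h^{m/2}=(2mm_q\Lambda)^{\Omega(m)}$. The second term in Theorem 9 is then polynomial in the worst-case length of the answer. Part (b) and Corollary 10 together place the threshold for the class of monotone set distances at $m=\Theta(\log n/\log\log n)$, for every constant approximation factor.

## 6. Conclusions

For sets of $o(\log n/\log\log n)$ vectors and $\Lambda=\operatorname{polylog}n$, one filter supports every monotone set distance with the space–time exponents of optimal single-vector hashing, in any dimension. It does so by approximating the entire matrix of vector-to-vector distances from both sides. Under randomized SETH, no index with polynomial preprocessing and strongly sublinear queries covers this class once the set size is $\omega(\log n/\log\log n)$.

Two limitations remain. The constants in our analysis are large, so the result is asymptotic and we make no claim about practical speed. Also, the lower bound concerns the class as a whole, and a particular distance may admit efficient search for larger sets.
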